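\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Capacity Cost of Frame Asynchronism\\ in Memoryless Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $K$-user memoryless interference channels whose senders share symbol timing but not frame timing. The frame offsets are independent, uniform over a frame, and known only to the receivers. For finite-alphabet and Gaussian channels, we show that the capacity region is the closure of the rates obtained from independent ergodic trellis sources. For Gaussian channels, we show that Gaussian signaling with power allocation over frequency attains this region to within $(1+\Lambda)\sqrt{s}$ nats per user. Here $s$ is the largest Euclidean norm of the interference-to-noise ratios at a receiver, and $\Lambda$ is the logarithm of the largest interference-plus-noise power, with unit noise. It is known that asynchronism never reduces the sum capacity of a memoryless multiple-access channel. In contrast, at every fixed signal-to-noise ratio we construct Gaussian interference channels, with cross gains decreasing in $K$, whose sum capacity is at least $K^{1-o(1)}$ with frame synchronism and at most $K^{5/6+o(1)}$ without it. Over finite alphabets of unrestricted size, the supremum of the ratio of the two sum capacities is exactly $K$, for every $K\geq2$.
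\end{abstract}

\section{Introduction}

In an interference channel~(IC), several senders share a medium, and each has a message for its own receiver. Ahlswede~\cite{Ahlswede} expressed the capacity region as a limit over input distributions of growing length. The Han--Kobayashi region~\cite{HK} is within one bit of capacity for the two-user Gaussian IC~\cite{ETW}, but it is not optimal for all ICs~\cite{NXY}. The limit is hard to evaluate, and even for Gaussian channels one may not restrict it to Gaussian inputs~\cite{ChengVerdu}.

Lin, Ma, Huang and Bai~\cite{Lin} proved an information-spectrum version of this formula. They showed numerically that inputs generated by trellises improve on memoryless inputs, because a receiver can exploit the structure of the interference. The method was developed in~\cite{Ma} for stationary ergodic Markov sources, whose information rates can be estimated with the BCJR algorithm. This raises the question of how much of the capacity region such sources can reach. We show that they reach exactly the rates that are achievable without frame synchronism, and that these can be a vanishing fraction of capacity.

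Frame asynchronism is well understood for the multiple-access channel. In the memoryless case, small offsets cost nothing~\cite{CMP}, and arbitrary offsets only remove the convex hull operation~\cite{Poltyrev,HuiHumblet}. The sum capacity is therefore unchanged. Verd\'u~\cite{Verdu} showed that asynchronism amounts to a restriction to stationary inputs, and that it can reduce the sum capacity if the channel has memory. For the asynchronous IC, Calvo, Fonollosa and Vidal~\cite{Calvo} gave an information-spectrum expression. Dytso, Tuninetti and Devroye~\cite{Dytso} showed that memoryless inputs, which need no frame timing, come close to the two-user Gaussian capacity region for most gains. One might expect asynchronism to be harmless in all Gaussian networks, since frequency division can replace time division.

We prove the following results for offsets that are independent and uniform over a frame.
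\begin{itemize}
\item The asynchronous capacity region of a finite-alphabet or Gaussian IC is the closure of the rates of ergodic trellis sources (Theorem~\ref{th:formula}). This is a finite-state form of Verd\'u's principle.
\item For every Gaussian IC, a single-letter region approximates the asynchronous region with an explicit gap (Theorem~\ref{th:gauss}). The gap does not involve the direct gains. It tends to zero when the interference consists of many sufficiently weak terms, even if their total power tends to infinity.
\item There are $K$-user Gaussian ICs in which asynchronism reduces the sum capacity by a factor of at least $K^{1/6-o(1)}$ as $K\to\infty$ (Theorem~\ref{th:poly}). The synchronous scheme uses only binary phase-shift keying~(BPSK), while the converse covers all asynchronous codes.
\item The loss never exceeds a factor of $K$, and deterministic channels with large alphabets approach this factor for each $K\geq2$ (Theorem~\ref{th:K}).
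\end{itemize}
The last two results concern the sum rate, so time-sharing between the rate points of ergodic trellis sources does not recover the loss. We know of no earlier Gaussian IC for which asynchronism was shown to reduce the sum capacity.

The main step is Lemma~\ref{lem:clt}, a central limit estimate for entropy whose error per symbol does not depend on the block length. This uniformity is needed because the number of interferers is fixed while the code length grows. The proof combines a Hermite expansion with two known ideas: the projection identities of the entropic central limit theorem~\cite{JohnsonBarron}, and conditioning on weak side observations~\cite{Montanari,Eldan}. The results of~\cite{AV,Geng} on treating interference as noise concern synchronous channels, and assume that the total interference is small or that the direct links dominate the cross links. Theorem~\ref{th:gauss} needs neither assumption, and Theorem~\ref{th:poly} shows that it is false for synchronous channels.

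Sec.~\ref{sec:def} gives the definitions. Sec.~\ref{sec:formula} proves the capacity formula, and Sec.~\ref{sec:gauss} evaluates it for the Gaussian IC. Sec.~\ref{sec:loss} compares the two sum capacities, and Sec.~\ref{sec:end} concludes.

\section{Basic Definitions And Problem Statement}\label{sec:def}

\subsection{Frame-Asynchronous IC}

We consider memoryless ICs with $K$ pairs of users, of two kinds. A \emph{finite-alphabet IC} is a transition matrix $W(y_1,\ldots,y_K|x_1,\ldots,x_K)$. A \emph{Gaussian IC} has real inputs and outputs
\begin{equation}
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad Z_i\sim\mathcal N(0,1).
\end{equation}
Each sender has power constraint $1$, the actual powers being absorbed in the gains. We write $a_{ij}=h_{ij}^2$. Logarithms are natural.

\begin{definition}
An asynchronous code of frame length $n$ consists of the following.
\begin{itemize}
\item[a)] Codebooks. Sender $i$ has $M_i$ codewords of length $n$. In the Gaussian case their average energy is at most $n$.
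\item[b)] Offsets. Sender $i$ transmits, back to back, the codewords of a two-sided sequence of independent uniform messages. Its frames begin at the times congruent to $D_i$ modulo $n$. The offsets $D_1,\ldots,D_K$ are uniform on $\mathbb Z_n$, and all offsets and messages are independent.
\item[c)] Decoders. Receiver $i$ decodes its frame beginning at time $t$ from the relative offsets $(D_j-t \bmod n)_j$ and its outputs in the window $[t-w,t+w]$. The integer $w\geq n$ is arbitrary.
\item[d)] Error probabilities. The probability $\varepsilon_i$ that receiver $i$ decodes a frame incorrectly is averaged over messages, noise and offsets.
\end{itemize}
\end{definition}

\begin{definition}
A nonnegative vector $(R_1,\ldots,R_K)$ is achievable if there are codes with $n\to\infty$, $\varepsilon_i\to0$ and $\liminf \frac1n\log M_i\geq R_i$ for all $i$. The set of achievable vectors is the asynchronous capacity region $\mathcal C_{\rm a}$, and its largest sum rate is $C_{\rm a}$. The usual synchronous sum capacity, with all offsets zero, is $C_{\rm s}$.
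\end{definition}

{\bf Remark}: The region $\mathcal C_{\rm a}$ is closed. With synchronism, any independent input vectors of length $N$ that meet the power constraint achieve the rates $\frac1N I(X_i;Y_i)$, by single-user coding over blocks~\cite{Ahlswede,Lin}. This requires the blocks of all senders to be aligned. Aligned trellises with several symbols per section, as in the example of~\cite{Lin}, use common timing in the same way.

\subsection{Preliminaries}

\begin{definition}
An \emph{ergodic trellis source} is a process whose symbol at each time is a fixed function of the state of a stationary, irreducible and aperiodic finite Markov chain. A \emph{cyclic vector} of length $N$ is a random vector with finitely many values whose law is invariant under cyclic shifts. In the Gaussian case, both are required to have power at most $1$ per symbol.
\end{definition}

For independent ergodic trellis sources at the $K$ senders, we write
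\[
I_i=\lim_{n\to\infty}\frac1n I(X_i^n;Y_i^n).
\]
The existence of the limit is checked in the proof of Lemma~\ref{lem:direct}.

We use three facts about a standard Gaussian vector $Z\in\mathbb R^n$. In the first two, $Z$ is independent of the other variables, and all vectors have finite second moments.

First, the I-MMSE relation~\cite{GSV}, applied conditionally on $U$, gives
\begin{equation}\label{eq:immse}
h(S+Z|U)-h(Z)=\frac12\int_0^1\E\big\|S-\E[S\,|\,\sqrt tS+Z,U]\big\|^2dt.
\end{equation}

Second, for jointly distributed $A$ and $B$ (compare~\cite{PW}),
\begin{equation}\label{eq:cont}
|h(A+Z)-h(B+Z)|\leq\sqrt{n\,\E\|A-B\|^2}.
\end{equation}
To see this, let $Z'$ be another independent standard Gaussian vector. The vector $A+Z+\sqrt\tau Z'$ is the sum of $B+Z$ and $A-B+\sqrt\tau Z'$, which are outputs of two independent channels. Hence
\[
h(A+Z)-h(Z)-\frac n2\log(1+\tau)\leq I(A;A+Z+\sqrt\tau Z')\leq h(B+Z)-h(Z)+\frac{\E\|A-B\|^2}{2\tau}.
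\]
Use $\log(1+\tau)\leq\tau$, optimize over $\tau$, and exchange $A$ and $B$. By~(\ref{eq:cont}), the information rates of a fixed Gaussian IC are continuous under mean-square perturbations of the inputs, uniformly in $n$.

Third, let $T=\sqrt\rho Z+\sqrt{1-\rho}\,Z'$ with $0\leq\rho\leq1$, and let $g(T)$ be a real random variable with mean zero and finite variance. Conditional expectation given $Z$ multiplies the Hermite component of $g$ of degree $d$ by $\rho^{d/2}$~\cite[Ch.~11]{ODonnell}. Separating degree one from the higher degrees gives
\begin{equation}\label{eq:hermite}
\E[g(T)|Z]=\sqrt\rho\;\E[g(T)T^{\top}]\,Z+H,\qquad \E H^2\leq\rho^2\,\E g(T)^2,
\end{equation}
where $H$ is a function of $Z$.

\section{The Capacity Region of Frame-Asynchronous IC}\label{sec:formula}

\begin{theorem}\label{th:formula}
For a finite-alphabet or Gaussian IC, $\mathcal C_{\rm a}$ is the closure of the union of the boxes
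\[
\{(R_1,\ldots,R_K):0\leq R_i\leq I_i\mbox{ for all }i\}
\]
over all $K$-tuples of independent ergodic trellis sources.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem:direct}
For independent ergodic trellis sources, $(I_1,\ldots,I_K)$ is achievable.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:direct}]
{\bf Reduction to finite outputs.} In the Gaussian case, let $\bar Y_i$ be a finite quantization of $Y_i$. Since the channel is memoryless and the inputs are stationary,
\[
0\leq I(X_i^n;Y_i^n)-I(X_i^n;\bar Y_i^n)\leq I(X_1^n,\ldots,X_K^n;Y_i^n|\bar Y_i^n)\leq nI(X_1,\ldots,X_K;Y_i|\bar Y_i).
\]
The last mutual information refers to one channel use, and a fine quantizer makes it arbitrarily small. We may thus assume that the outputs are finite. By~(\ref{eq:cont}), we may also scale the sources so that their powers are strictly below $1$.

The product of the $K$ Markov chains is irreducible and aperiodic, so each pair of processes $(X_i,Y_i)$ is stationary and ergodic. In particular, $I_i$ exists. Let $\imath_\ell$ be the information density of $\ell$ consecutive symbols of this pair. The Shannon--McMillan theorem gives
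\begin{equation}\label{eq:sm}
\max_{\ell\leq n}\E|\imath_\ell-\ell I_i|=o(n).
\end{equation}

{\bf Codebook generation.} Fix $\gamma>0$. For each $i$, draw $M_i=\lceil e^{n(I_i-2\gamma)}\rceil$ independent codewords from source $i$. The power constraints hold with probability tending to one.

{\bf Decoding.} The frame boundaries of the other senders cut a frame of sender $i$ into at most $K$ segments. The score of a codeword is the sum of its information densities with the output over these segments. The receiver chooses the unique codeword whose score exceeds $n(I_i-\gamma)$, if there is one.

{\bf Analysis of the error probability.} Within a segment, each sender transmits consecutive symbols of one codeword. Averaged over codebooks, the segment therefore has the stationary law. By~(\ref{eq:sm}), the correct codeword passes the test with probability tending to one, uniformly in the offsets.

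Let $\mu$ be the least stationary probability of chain $i$. A transition probability is at most $1/\mu$ times the stationary probability of the new state. So the law of a codeword is at most $\mu^{-K}$ times the product of the laws of its segments. An incorrect codeword is independent of the output in this frame, and hence the exponential of its score has mean at most $\mu^{-K}$. By Markov's inequality, some incorrect codeword passes with probability at most $\mu^{-K}e^{-n\gamma}$. Thus there are codebooks that meet the power constraints and have $\sum_i\varepsilon_i\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Given an asynchronous code, put $r_i=\frac1n[(1-\varepsilon_i)\log M_i-\log2]$. For every $\gamma>0$ there exist
\begin{itemize}
\item[a)] independent ergodic trellis sources with $I_i\geq r_i-\gamma$ for all $i$;
\item[b)] independent cyclic vectors of a common length $N$ with $\frac1NI(X_i;Y_i)\geq r_i-\gamma$ for all $i$.
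\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
a) The state of source $i$ consists of a message and a position in $\mathbb Z_n$, and its output is the corresponding code symbol. With probability $1-\theta$ the position advances by one, and a new uniform message is drawn if a new frame begins. With probability $\theta$ the source \emph{slips}, which means that its whole state is redrawn uniformly. All transition probabilities are positive and the stationary law is uniform. So this is an ergodic trellis source with the power of the codebook.

Let $\Theta$ record the positions and slips of all sources at times $1,\ldots,N$. With $h_2$ the binary entropy function,
\[
H(\Theta)\leq K\log n+KN\big(h_2(\theta)+\theta\log n\big).
\]
Call a frame of source $i$ \emph{clean} if its decoding window lies in $[1,N]$ and no source slips in that window. Given $\Theta$, the clean frames carry independent uniform messages. The window of each has the same law as in the original system with the corresponding offsets. For $w<t\leq N-w$, a clean frame with prescribed relative offsets begins at time $t$ with probability $n^{-K}(1-\theta)^{K(2w+1)}$. Applying Fano's inequality to each clean frame and averaging over $\Theta$, we obtain
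\[
I(X_i^N;Y_i^N)\geq I(X_i^N;Y_i^N|\Theta)-H(\Theta)\geq(N-2w)(1-\theta)^{K(2w+1)}r_i-H(\Theta).
\]
Divide by $N$, let $N\to\infty$, and take $\theta$ small.

b) Let $N\geq2w+2n$ be a multiple of $n$. Each sender concatenates $N/n$ independent uniform codewords and applies an independent uniform cyclic shift. The results are independent cyclic vectors. Given the shifts, every decoding window, read cyclically, has the law of the original system. Fano's inequality now gives $I(X_i;Y_i)\geq Nr_i-K\log N$. Take $N$ large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:formula}]
By Lemma~\ref{lem:direct}, the closed set $\mathcal C_{\rm a}$ contains every box. Conversely, codes achieving $(R_1,\ldots,R_K)$ have $\liminf r_i\geq R_i$. By Lemma~\ref{lem:converse}a), this vector lies in the closure of the union.
\end{IEEEproof}

\section{The Gaussian IC}\label{sec:gauss}

Let $\mathcal G$ be the closure of the set of nonnegative rate vectors satisfying
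\begin{equation}\label{eq:G}
R_i\leq\E\,\frac12\log\left(1+\frac{a_{ii}p_i}{1+\sum_{j\neq i}a_{ij}p_j}\right),\qquad 1\leq i\leq K,
\end{equation}
for some nonnegative random vector $(p_1,\ldots,p_K)$ with finitely many values and $\E p_j\leq1$ for all $j$. This is the familiar region of power allocation over frequency bands, with interference treated as Gaussian noise~\cite{EPT}. By Carath\'eodory's theorem, $2K+1$ values suffice. Define
\[
s=\max_i\Big(\sum_{j\neq i}a_{ij}^2\Big)^{1/2},\qquad
\Lambda=\max_i\log\Big(1+\sum_{j\neq i}a_{ij}\Big),\qquad
\delta=(1+\Lambda)\sqrt s.
\]

\begin{theorem}\label{th:gauss}
For every Gaussian IC, $\mathcal G\subseteq\mathcal C_{\rm a}$. Conversely, if $(R_1,\ldots,R_K)\in\mathcal C_{\rm a}$, then the vector with coordinates $\max\{R_i-\delta,0\}$ belongs to $\mathcal G$.
\end{theorem}

For example, suppose that $a_{ij}\leq K^{-\beta}$ for all $i\neq j$, with a fixed $\beta\in(\frac12,1)$. Then $\delta\to0$ as $K\to\infty$, although the interference power at a receiver may grow as $K^{1-\beta}$.

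If $s=0$, there is no interference and the theorem is immediate. We assume $s>0$ and prepare the converse. Let $X_1,\ldots,X_K$ be independent cyclic vectors of length $n$. Give each $X_j$ a sequence of side observations of the form $\sqrt sX_j$ plus independent standard Gaussian noise. Let $U_j^k$ consist of the first $k$ of them, and put
\[
U^k=(U_1^k,\ldots,U_K^k),\qquad Q_j^k=\E\,{\rm Cov}(X_j|U_j^k).
\]
The joint law of $X_j$ and $U_j^k$ is invariant under cyclic shifts. Hence each $Q_j^k$ is symmetric and circulant, and \emph{all these matrices are diagonal in the real Fourier basis}. This is the only place where cyclic invariance is used in this section.

We work in that orthonormal basis, with coordinates $f=1,\ldots,n$. Let $p_{j,f}^k$ be the diagonal entries of $Q_j^k$. They are nonincreasing in $k$, and $\sum_fp_{j,f}^0\leq n$. Fix a receiver $i$, and set
\[
q_f^k=\sum_{j\neq i}a_{ij}p_{j,f}^k,\qquad
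e_f^k=\min\left\{\frac{q_f^k-q_f^{k+1}}{1+q_f^{k+1}},\ \frac12\log(1+q_f^k)\right\}.
\]
The next lemma says that interference plus noise has nearly the Gaussian entropy, unless one more side observation appreciably reduces the conditional covariance.

\begin{lemma}\label{lem:clt}
For every $k\geq0$,
\begin{equation}\label{eq:clt}
h\Big(\sum_{j\neq i}h_{ij}X_j+Z\,\Big|\,U^k\Big)-h(Z)\geq\sum_{f=1}^n\Big[\frac12\log(1+q_f^k)-e_f^k\Big].
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clt}]
Write $U=U^k$ and $U_j=U_j^k$. Throughout, $j$ ranges over the indices $j\neq i$ with $a_{ij}>0$. Put
\[
\xi_j=h_{ij}\big(X_j-\E[X_j|U_j]\big),\qquad S=\sum_j\xi_j.
\]
The left side of~(\ref{eq:clt}) equals $h(S+Z|U)-h(Z)$. In view of~(\ref{eq:immse}), fix $t\in(0,1]$ and let $V=\sqrt tS+Z$. We show that the best estimate of $S$ from $(V,U)$ is nearly linear.

{\bf Splitting the noise.} Let $\rho_j=ta_{ij}/s$, so that $\sum_j\rho_j^2\leq1$. With new independent standard Gaussian vectors $Z_j'$, define
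\[
T_j=\sqrt{\rho_j}\,Z+\sqrt{1-\rho_j}\,Z_j',\qquad
V_j=\sqrt{s/a_{ij}}\;\xi_j+T_j,\qquad
\eta_j=\E[\xi_j|U_j,V_j].
\]
For each $j$ we have
\[
V=\sqrt{\rho_j}\,V_j+\Big(Z-\sqrt{\rho_j}\,T_j+\sqrt t\sum_{j'\neq j}\xi_{j'}\Big).
\]
The Gaussian vector $Z-\sqrt{\rho_j}T_j$ is independent of $T_j$. So the term in parentheses, together with $(U_{j'})_{j'\neq j}$, is independent of $(X_j,U_j,V_j)$. It follows that $\E[\xi_j|V,U,V_j]=\eta_j$. Conditioning on $(V,U)$ and summing over $j$ gives
\begin{equation}\label{eq:proj}
\E[S|V,U]=\E\Big[\sum_j\eta_j\,\Big|\,V,U\Big].
\end{equation}

{\bf Moments of $\eta_j$.} Up to a sign and a translation determined by $U_j$, the vector $V_j$ is one more side observation of $X_j$. Therefore
\[
\E\eta_j=0,\qquad {\rm Cov}(\xi_j-\eta_j)=a_{ij}Q_j^{k+1},\qquad {\rm Cov}(\eta_j)=a_{ij}(Q_j^k-Q_j^{k+1}).
\]
Moreover, $\xi_j$ is independent of $T_j$, and $\xi_j-\eta_j$ is orthogonal to $V_j$ and to $\eta_j$. Hence
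\begin{equation}\label{eq:cross}
\E[\eta_jT_j^\top]=-\E[(\xi_j-\eta_j)T_j^\top]=\sqrt{s/a_{ij}}\;\E[(\xi_j-\eta_j)\xi_j^\top]=\sqrt{sa_{ij}}\;Q_j^{k+1}.
\end{equation}

{\bf Linearization.} Fix $f$, and write $q=q_f^k$ and $q'=q_f^{k+1}$. Then $\E S_f^2=q$ and $\sum_j\E\eta_{j,f}^2=q-q'$. Since $(X_j,U_j)$ is independent of $(Z,T_j)$, we may apply~(\ref{eq:hermite}) to $g(T_j)=\E[\eta_{j,f}|T_j]$. With~(\ref{eq:cross}), this gives
\[
\E[\eta_{j,f}|Z]=\sqrt t\,a_{ij}p_{j,f}^{k+1}Z_f+H_j,\qquad \E H_j^2\leq\rho_j^2\,\E\eta_{j,f}^2.
\]
Consequently,
\[
\sum_j\eta_{j,f}-\sqrt t\,q'Z_f=\sum_j\big(\eta_{j,f}-\E[\eta_{j,f}|Z]\big)+\sum_jH_j.
\]
The $\eta_j$ are conditionally independent given $Z$, so the first sum on the right has second moment at most $q-q'$. By the triangle and Cauchy--Schwarz inequalities, the second sum has second moment at most $(\sum_j\rho_j^2)(q-q')\leq q-q'$. The two sums are orthogonal, because the second is a function of $Z$.

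Let hats denote conditional expectation given $(V,U)$. By~(\ref{eq:proj}) and Jensen's inequality,
\[
\hat S_f=\sqrt t\,q'\hat Z_f+\Delta,\qquad \E\Delta^2\leq2(q-q').
\]
We also have $V_f=\sqrt t\,\hat S_f+\hat Z_f$. Eliminating $\hat Z_f$ yields
\[
\hat S_f=cV_f+\frac{\Delta}{1+tq'},\qquad c=\frac{\sqrt t\,q'}{1+tq'}.
\]

{\bf Integration.} Every linear estimate of $S_f$ from $V_f$ has mean-square error at least $q/(1+tq)$. By orthogonality,
\[
\E(S_f-\hat S_f)^2=\E(S_f-cV_f)^2-\E(\hat S_f-cV_f)^2\geq\frac q{1+tq}-\frac{2(q-q')}{(1+tq')^2}.
\]
The numbers $q$ and $q'$ do not depend on $t$, so
\[
\frac12\int_0^1\E(S_f-\hat S_f)^2dt\geq\frac12\log(1+q)-\frac{q-q'}{1+q'}.
\]
The integral is also nonnegative. Summing over $f$ and using~(\ref{eq:immse}) proves~(\ref{eq:clt}).
\end{IEEEproof}

The errors are small on average over $k$, because the covariances can only decrease.

\begin{lemma}\label{lem:sum}
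We have $\frac1n\sum_f\sum_{k\geq0}e_f^k\leq(1+\Lambda)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sum}]
Fix $f$, and put $x_k=\log(1+q_f^k)$ and $y_k=x_k-x_{k+1}\geq0$. If $y_k\leq1$, then $e_f^k\leq \exp(y_k)-1\leq2y_k$. Otherwise $e_f^k\leq x_0y_k/2$. Since $\sum_ky_k\leq x_0$,
\[
\sum_ke_f^k\leq\psi(q_f^0),\qquad \psi(q)=2\log(1+q)+\frac12\log^2(1+q).
\]
The derivative $(2+\log(1+q))/(1+q)$ of $\psi$ is positive and decreasing. Also $\frac1n\sum_fq_f^0\leq\sum_{j\neq i}a_{ij}$. Jensen's inequality therefore bounds the average over $f$ by $2\Lambda+\Lambda^2/2\leq(1+\Lambda)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gauss}]
1) Take a random vector $(p_j)$ as in~(\ref{eq:G}). Divide $[0,\pi]$ into intervals with lengths proportional to the probabilities of its values. Give user $j$ the even power spectrum that takes the corresponding value of $p_j$ on each interval.

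The Fej\'er means of these spectra are nonnegative trigonometric polynomials with the same powers. They are uniformly bounded and converge almost everywhere. By the Fej\'er--Riesz theorem, they are the spectra of finite moving averages of independent standard Gaussian variables. By Szeg\H{o}'s theorem and dominated convergence, the information rates of these inputs tend to the right sides of~(\ref{eq:G}).

Now replace each driving Gaussian variable by its conditional mean on a fine finite partition. The powers do not increase, and by~(\ref{eq:cont}) the rates change arbitrarily little. The new inputs are ergodic trellis sources, whose states are the contents of the shift registers. Theorem~\ref{th:formula} gives $\mathcal G\subseteq\mathcal C_{\rm a}$.

2) By Lemma~\ref{lem:converse}b), it suffices to bound $\frac1nI(X_i;Y_i)$ for independent cyclic vectors. For each $k$,
\[
I(X_i;Y_i)\leq I(X_i;U_i^k)+h(Y_i|U^k)-h(Y_i|X_i,U^k).
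\]
The first term is at most $nks/2$. The Gaussian maximum entropy bound gives
\[
h(Y_i|U^k)\leq h(Z)+\sum_f\frac12\log(1+a_{ii}p_{i,f}^k+q_f^k).
\]
The entropy $h(Y_i|X_i,U^k)$ is bounded from below by Lemma~\ref{lem:clt}. Averaging over $k=0,\ldots,L-1$ and using Lemma~\ref{lem:sum}, we obtain
\[
\frac1nI(X_i;Y_i)\leq\frac1{nL}\sum_{k=0}^{L-1}\sum_{f=1}^n\frac12\log\left(1+\frac{a_{ii}p_{i,f}^k}{1+\sum_{j\neq i}a_{ij}p_{j,f}^k}\right)+\frac{(L-1)s}4+\frac{(1+\Lambda)^2}L.
\]
For $L=\lceil2(1+\Lambda)/\sqrt s\,\rceil$, the last two terms total at most $\delta$. Choose $(k,f)$ uniformly and put $p_j=p_{j,f}^k$. This random vector does not depend on the receiver and satisfies $\E p_j\leq1$. The first term is then the right side of~(\ref{eq:G}). Since $\mathcal G$ is closed, the converse follows.
\end{IEEEproof}

\section{The Loss in Sum Capacity}\label{sec:loss}

\subsection{A Numerical Example}

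Consider three groups of $m$ users, indexed by $g\in\mathbb Z_3$. Every direct link has $a_{ii}=P$. A receiver in group $g$ hears every sender in group $g+1$ with $a_{ij}=Pm^{-3/4}$, and no other interferer. Fix $P$ and let $m\to\infty$. Then $s=Pm^{-1/4}$ and $\Lambda=O(\log m)$, so $\delta\to0$.

Let $\bar p_g$ be the average of the powers $p_j$ in group $g$. By concavity, the sum rate of that group in~(\ref{eq:G}) is at most
\[
\frac m2\,\E\log\left(1+\frac{P\bar p_g}{1+m^{1/4}P\bar p_{g+1}}\right).
\]
The logarithm is at most $Pm^{-1/8}$ if $\bar p_g\leq m^{-1/8}$, and at most $\bar p_gm^{-1/8}$ if $\bar p_{g+1}>m^{-1/8}$. At most one $g$ satisfies neither condition, and its logarithm is at most $\log(1+P\sum_g\bar p_g)$. Jensen's inequality and Theorem~\ref{th:gauss} give the upper bound in
\[
\lim_{m\to\infty}\frac{C_{\rm a}}m=\frac12\log(1+3P).
\]
Equality is attained by giving each group a third of the band.

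With synchronism, use blocks of two symbols, and let the three groups send Gaussian symbols along three lines at angles of $60^\circ$. Each receiver projects away the line of its interferers and keeps $3/4$ of its signal energy. Thus
\[
\frac{C_{\rm s}}m\geq\frac34\log\Big(1+\frac{3P}2\Big).
\]
At $P=7$~dB, the power used in~\cite{Lin}, the asynchronous limit is about $2.00$ bits, while the synchronous value exceeds $2.31$ bits.

\subsection{A Polynomial Loss for the Gaussian IC}

Given a graph on the $K$ users, with adjacency denoted by $\sim$, consider
\begin{equation}\label{eq:graph}
Y_i=\sqrt P\Big(X_i+\sqrt a\sum_{j\sim i}X_j\Big)+Z_i.
\end{equation}

\begin{theorem}\label{th:poly}
Fix $P>0$. For infinitely many $K$ there is a graph such that the channel~(\ref{eq:graph}) with $a=K^{-5/6}$ satisfies
\[
C_{\rm s}\geq K^{1-o(1)}\qquad\mbox{and}\qquad C_{\rm a}\leq K^{5/6+o(1)}
\]
as $K\to\infty$. The lower bound is achieved with BPSK inputs.
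\end{theorem}

We use the graph of Frankl and Wilson~\cite{FW} and repeat their polynomial argument. Related graphs separate linear coding from coloring in index coding~\cite{LS}, and the connection between index coding and zero-forcing in wireless networks is developed in~\cite{Jafar}. The new part is the converse for arbitrary asynchronous codes.

\begin{IEEEproof}[Proof of Theorem~\ref{th:poly}]
Let $r$ be a prime. The users are the subsets of size $r^2-1$ of a ground set of size $r^3$. Distinct users $x,y$ are adjacent if $|x\cap y|\equiv-1\pmod r$. Then $K\geq r^{r^2-1}$, so $r^{O(r)}=K^{o(1)}$. Let
\[
N=\sum_{d<r}\binom{r^3}{d}\leq r^{3r}.
\]
This is the dimension of the space of multilinear polynomials of degree less than $r$ in the indicator variables of a subset.

1) For any subset $y$ of the ground set, let $v_y\in\{\pm1\}^N$ have the coordinates $(-1)^{|B\cap y|}$, where $B$ ranges over the subsets with $|B|<r$. For a user $x$, put
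\[
g_x(y)=\prod_{d=1}^{r-1}\big(|x\cap y|-dr+1\big).
\]
This function has degree less than $r$, so $g_x(y)=\langle u_x,v_y\rangle$ for some $u_x\in\mathbb R^N$. Parseval's identity gives $\|u_x\|\leq\max_y|g_x(y)|\leq r^{2r}$. Moreover, $g_x(y)=0$ for $y\sim x$, and $g_x(x)\geq1$.

In each block of length $N$, user $x$ sends $v_x$ or $-v_x$, and its receiver projects onto $u_x/\|u_x\|$. All interference vanishes. What remains is a BPSK channel with signal-to-noise ratio at least $Pr^{-4r}$. Its capacity is at least $c_Pr^{-4r}$ for a constant $c_P>0$. Every user thus achieves the rate $c_Pr^{-7r}=K^{-o(1)}$.

2) Let $\alpha$ be the independence number of the graph. Over $\mathbb F_r$, the polynomial $\prod_{d=0}^{r-2}(|x\cap y|-d)$ is nonzero at $y=x$ and vanishes at every other user $y$ that is not adjacent to $x$. The polynomials belonging to an independent set are therefore linearly independent, and $\alpha\leq N=K^{o(1)}$.

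Fix powers $p_x\geq0$, omit the users with $p_x=0$, and put $\sigma_x=\sum_{y\sim x}p_y$. Assign independent exponential variables of rates $p_x$ to the users. Those whose variable is smaller than the variables of all their neighbors form an independent set. Its expected size is
\[
\sum_x\frac{p_x}{p_x+\sigma_x}\leq\alpha.
\]
Hence at most $2\alpha$ users have $p_x\geq\sigma_x$. Every other user satisfies
\[
\frac12\log\Big(1+\frac{Pp_x}{1+aP\sigma_x}\Big)\leq\frac{p_x}{2a\sigma_x}\leq\frac1a\cdot\frac{p_x}{p_x+\sigma_x}.
\]
The sum over all users is thus at most $\alpha\log(1+P\sum_xp_x)+\alpha/a$. By Jensen's inequality, every sum rate in $\mathcal G$ is at most $\alpha\log(1+PK)+\alpha/a$.

Finally, $s\leq aP\sqrt K=PK^{-1/3}$ and $\Lambda\leq\log(1+PK)$. Theorem~\ref{th:gauss} gives
\[
C_{\rm a}\leq\alpha\log(1+PK)+\alpha K^{5/6}+\sqrt P\,\big(1+\log(1+PK)\big)K^{5/6}=K^{5/6+o(1)}.
\]
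\end{IEEEproof}

\subsection{The Largest Possible Loss}

\begin{theorem}\label{th:K}
Let $K\geq2$. Every finite-alphabet or Gaussian IC satisfies $C_{\rm s}\leq KC_{\rm a}$. For every integer $b\geq2$, there is a deterministic finite-alphabet IC with
\[
C_{\rm s}\geq K\log b\qquad\mbox{and}\qquad C_{\rm a}\leq\log b+K\log K.
\]
Hence the supremum of $C_{\rm s}/C_{\rm a}$ over finite-alphabet ICs with $C_{\rm a}>0$ is $K$.
\end{theorem}

The construction exploits coded time sharing, which is known to be stronger than ordinary time sharing in general~\cite{EGK}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:K}]
1) Let $C_i$ be the largest capacity of link $i$ when the other senders transmit constant symbols. Revealing the other inputs to receiver $i$ shows that $C_{\rm s}\leq\sum_iC_i$. Constant inputs need no timing, so $C_{\rm a}\geq\max_iC_i$. This proves the first claim.

2) The input of sender $j$ is
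\[
X_j=(J_j,A_j,B_j)\in\{1,\ldots,K\}\times\mathbb Z_b\times\mathbb Z_b^K.
\]
We call $J_j$ its mode. The output $Y_i$ has two components. The first is $\sum_jA_j$ if all modes agree, and zero otherwise. The second is $\sum_{j\neq i}B_j$ if all modes equal $i$, and zero otherwise.

With synchronism, each sender conveys a message in $\mathbb Z_b^K$ in $K$ channel uses. At time $t$ it chooses mode $t$, lets $A_j$ be the $t$-th symbol of its message, and lets $B_j$ be the whole message. Receiver $i$ learns the sum of all messages from its first components. At time $i$ it also learns the sum of the other messages. It recovers its own by subtraction, so $C_{\rm s}\geq K\log b$.

3) By Lemma~\ref{lem:converse}b), it remains to consider independent cyclic vectors of length $n$. The law of each sender's mode is the same at all times. So the probability that all modes equal $i$ is $\pi_i=\prod_j\Pr\{J_j=i\}$ at every time. Relabel users and modes together so that $\pi_K$ is the largest.

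Let $\mathbf J$ denote all the mode sequences. The inputs remain independent given $\mathbf J$. Let $F_i$ be the sequence $\sum_{j\geq i}A_j$ restricted to the times at which all modes agree, and let $F_{K+1}=0$. Write $X_{<i}$ for $(X_1,\ldots,X_{i-1})$. Conditioning on variables of other senders cannot decrease $I(X_i;Y_i)$, and the mode sequence of sender $i$ has entropy at most $n\log K$. Therefore
\begin{align*}
I(X_i;Y_i)&\leq n\log K+H(Y_i|X_{<i},\mathbf J)-H(Y_i|X_{<i},X_i,\mathbf J)\\
&\leq n\log K+H(F_i|\mathbf J)-H(F_{i+1}|\mathbf J)+\mathbf 1\{i<K\}\,n\pi_iK\log b.
\end{align*}
The last term bounds the entropy of the second output component. For $i=K$, that component is determined by $X_{<K}$ and $\mathbf J$. Since $H(F_1|\mathbf J)\leq n\sum_i\pi_i\log b$, summing over $i$ gives
\[
\frac1n\sum_iI(X_i;Y_i)\leq K\log K+\Big(\pi_K+(K+1)\sum_{i<K}\pi_i\Big)\log b.
\]
Put $\tau_i=\pi_i^{1/K}$ and $\tau=\sum_{i<K}\tau_i$. The inequality of arithmetic and geometric means gives $\tau_K+\tau\leq1$. As $K\geq2$ and $\tau_K\geq\tau_i$ for all $i$,
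\[
\pi_K+(K+1)\sum_{i<K}\pi_i\leq\tau_K^K+K\tau_K^{K-1}\tau+\tau^K\leq(\tau_K+\tau)^K\leq1.
\]
Thus $C_{\rm a}\leq\log b+K\log K$. Letting $b\to\infty$ gives the supremum.
\end{IEEEproof}

\section{Conclusions}\label{sec:end}

We have shown that ergodic trellis sources attain exactly the capacity region of a memoryless IC with independent uniform frame offsets. For Gaussian channels with many sufficiently weak interferers, this region is close to that of power allocation over frequency, and no other structure in the interference helps appreciably. Common frame timing can raise the sum capacity by a factor approaching $K$ over finite alphabets, and by a factor of at least $K^{1/6-o(1)}$ for Gaussian channels. The best exponent for Gaussian channels lies between $1/6$ and $1$ and is not determined here. Our results also do not decide whether the two-user Gaussian IC loses any capacity without frame synchronism.

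\end{document}
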